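# Stochastic Mirror Descent and the Closest Global Minimum: Width, Approximation, and Hardness

Claude

*Autonomous unpublished manuscript*

## Abstract

An overparameterized network has many global minima, and stochastic mirror descent (SMD) is thought to select roughly the one closest to its initialization in Bregman divergence. Azizan, Lale and Hassibi gave a local theorem of this kind, and argued that it applies once the parameters far outnumber the data. We determine how much overparameterization is needed, and show that no efficient algorithm needs less.

We study randomly initialized two-layer networks of width $m=n^\beta$, $\beta>1$, trained on $n$ nearly orthogonal inputs with the $\ell_q$ potential, $1<q\le2$. SMD reaches a global minimum whose divergence is within a factor $O(1+n/m^{q/4})$ of the smallest possible, and the factor tends to one when $\beta>4/q$. For every $\beta<4/q$, no polynomial-time algorithm achieves even a subpolynomial factor, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The two exponents match for $\beta\ge4/q-1$. In particular, the factor $O(1+n/\sqrt m)$ achieved by stochastic gradient descent has the best possible exponent for every $\beta>1$.

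## 1 Introduction

When a model can interpolate its training data in many ways, the training algorithm decides which interpolant is returned. For linear models the choice is known exactly: SMD converges to the interpolant closest to the initialization in the Bregman divergence of its potential [2, 9].

Azizan, Lale and Hassibi [3] proposed that this remains approximately true for neural networks. Their theorem says that, under local assumptions, an initialization within divergence $\epsilon$ of the global minima leads to a limit whose divergence is optimal up to $o(\epsilon)$. They also argue that a model with $p$ parameters starts at squared distance $O(n/p)$ from the global minima, so that $p\gg n$ should suffice. Their experiments compare the limits of different runs, since the closest minimum itself is not available. This leaves a quantitative question.

> *How wide must a network be before SMD finds the closest global minimum?*

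We answer it for two-layer networks with both layers trained. ***The critical width for the $\ell_q$ potential, $1<q\le2$, is $n^{4/q}$.*** It is quadratic for stochastic gradient descent (SGD), and nearly quartic for the sparse mirror used in [3]. Below the critical width SMD still converges to a global minimum, but we can only guarantee a divergence within a factor $O(n/m^{q/4})$ of the optimum. One might hope to remove this loss by changing the step sizes, adding an explicit regularizer, or using another method altogether.

> *Can any efficient algorithm get closer?*

Under a standard worst-case assumption, the critical width cannot be lowered. ***Below it, approximating the closest global minimum within a polynomial factor is NP-hard under randomized reductions. For the Euclidean potential, the factor achieved by SGD has the optimal exponent.*** This holds with a random initialization, a Jacobian whose singular values are bounded below, and data that are easy to interpolate.

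Section 2 describes the setting. Section 3 states the results and the main construction, and Section 4 discusses earlier work. Complete proofs are in the supplementary material.

## 2 Background and Warm-Up

### 2.1 Preliminaries

The training set is $\{(x_i,y_i)\}_{i=1}^n\subset\mathbb R^d\times\mathbb R$. The model is the softplus network
$$f(x,w)=\frac1{\sqrt m}\sum_{j=1}^m a_j\,\sigma(u_j^Tx),\qquad \sigma(z)=\log(1+e^z),$$
with parameters $w=(a_j,u_j)_{j\le m}\in\mathbb R^p$, where $p=m(d+1)$. Let $F(w)\in\mathbb R^n$ be the vector of outputs on the training inputs, and let $J(w)$ be its Jacobian. The losses are $L_i(w)=\frac12(f(x_i,w)-y_i)^2$, and the interpolating set is $\mathcal W=\{w:F(w)=y\}$.

**Assumption 1.** For a fixed $\gamma>0$, the data are *$\gamma$-regular*: $d\le n$, $\|x_i\|=1$, $|x_i^Tx_l|\le n^{-\gamma}$ for $i\ne l$, and $y\in[-1,1]^n\setminus\{0\}$.

**Assumption 2.** For a fixed $\beta>1$, the width is $m=2\lceil n^\beta/2\rceil$. In the initialization $w_0=(a_j^0,u_j^0)_j$, the first $m/2$ neurons have $a_j^0=1$ and independent $u_j^0\sim N(0,I_d)$. Each has a twin with the same $u_j^0$ and output weight $-1$.

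This is the usual symmetric initialization [5], and it gives $F(w_0)=0$. "With high probability" (whp) means with probability tending to one as $n\to\infty$. The positive constants $c,C$ depend only on $q,\beta,\gamma$ and may change from line to line. We always take $n$ large.

### 2.2 Stochastic Mirror Descent

Fix $q>1$ and put $\bar q=\min(q,2)$. The potential $\psi(w)$ is the sum over the coordinates of $w$ of
$$\varphi(s)=\begin{cases}|s|^q/q,&1<q\le2,\\ |s|^q/q+s^2/2,&q>2.\end{cases}$$
For $q\le2$ this is the potential of [3], and $q=2$ gives SGD. For $q>2$ the added quadratic keeps the inverse mirror map Lipschitz.

The Bregman divergence is $D_\psi(w,w')=\psi(w)-\psi(w')-\nabla\psi(w')^T(w-w')$. It satisfies the three-point identity
$$D_\psi(\bar w,w')-D_\psi(\bar w,w)=D_\psi(w,w')+\big(\nabla\psi(w)-\nabla\psi(w')\big)^T(\bar w-w).\tag{1}$$

An SMD step on sample $i$ replaces $\nabla\psi(w)$ by $\nabla\psi(w)-\eta\nabla L_i(w)$. An epoch visits every sample once, in any order, and $w_k$ denotes the iterate after $k$ epochs. We write
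$$D^*=\min_{w\in\mathcal W}D_\psi(w,w_0),$$
and let $w^*$ be any minimizer.

### 2.3 Two Ways to Fit the Data

The following heuristic explains the exponents. One way to fit the labels is to change every output weight slightly. This works for all labels and costs a divergence of $O(n)$.

If the labels come from a few ReLU units, there is a second way. A single neuron with $|a_j|\approx\|u_j\|\approx m^{1/4}$ reproduces one unit, at a cost of about $m^{q/4}$. For $q>2$ it is cheaper to use $\sqrt m$ neurons of moderate size. The second way therefore wins when $m^{\bar q/4}\ll n$. We will show that it is hard to tell whether the second way is available.

These networks satisfy the overparameterization estimates of [3, Appendix A.4] for every $\beta>1$. In the coordinates $w/\sqrt p$, Lemma 8 below gives $\lambda_{\min}(JJ^T)=\Omega(p)$ at initialization. Refitting the output layer shows that the squared distance to $\mathcal W$ is $O(n/p)$. For $q\le2$, this rescaling does not change ratios of divergences.

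## 3 Theoretical Results

### 3.1 How Close Stochastic Mirror Descent Gets

**Theorem 1.** *Fix inputs satisfying Assumption 1. Under Assumption 2, whp the following hold simultaneously for all admissible labels, all data orders, and all step sizes $0<\eta\le n^{-C}$.*

1. *The iterates converge to some $w_\infty\in\mathcal W$, and $\|F(w_k)-y\|\le(1-c\eta)^k\|y\|$.*
2. *For every $k\le\infty$,*
$$D_\psi(w_k,w_0)\le C\Big(1+\frac n{m^{\bar q/4}}\Big)D^*.$$
3. *If $\beta>4/\bar q$, then*
$$\big(D_\psi(w_\infty,w_0)-D^*\big)+D_\psi(w^*,w_\infty)\le C\,\frac{n^{2/\bar q}}{\sqrt m}\,D^*=o(D^*).$$

Part 3 gives both conclusions of the implicit regularization theorem of [3], with $D^*$ in the role of $\epsilon$. A condition on the width replaces the local assumptions.

### 3.2 How Close Any Efficient Algorithm Can Get

Say that a randomized algorithm has *ratio $R(n)$ on $\gamma$-regular data* if the following holds for every such data set with $n$ large. Given the data and $w_0$, it returns $w$ with
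$$\|F(w)-y\|\le\tfrac14\|y\|\qquad\text{and}\qquad D_\psi(w,w_0)\le R(n)\,D^*,$$
with probability at least $2/3$ over $w_0$ and its own randomness. In computational statements, $q$ and $\beta$ are rational and real inputs are read to polynomially many bits.

The algorithm is not required to interpolate. By Theorem 1, SMD with $\eta=n^{-C}$ achieves ratio $O(1+n^{1-\beta\bar q/4})$ after polynomially many updates. Our main result is the following lower bound.

**Theorem 2.** *Let $q>1$ and $1<\beta<4/\bar q$, and set*
$$\kappa=\min\Big\{1-\frac{\beta\bar q}4,\ \frac{\bar q}4\Big\}>0.$$
*For every $\varepsilon>0$ there is $\gamma>0$ such that, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm has ratio $n^{\kappa-\varepsilon}$ on $\gamma$-regular data.*

Comparing exponents in the two theorems gives the following. Its guarantees are understood to be required for every fixed $\gamma>0$.

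**Corollary 3.** *Suppose $\mathrm{NP}\not\subseteq\mathrm{BPP}$, and let $\beta>1$.*

1. *SMD achieves ratio $1+o(1)$ in the limit $k\to\infty$ if $\beta>4/\bar q$. No polynomial-time algorithm achieves ratio $n^{o(1)}$ if $\beta<4/\bar q$.*
2. *If $4/\bar q-1\le\beta<4/\bar q$, the exponent $1-\beta\bar q/4$ achieved by SMD is optimal among polynomial-time algorithms. For $q\ge2$, and in particular for SGD, this covers all $1<\beta<2$.*

For the sparse mirrors, we can also exhibit the loss without any complexity assumption.

**Theorem 4.** *Let $1<q<2$, $2<\beta<4/q$ and $\varepsilon>0$. There is $\gamma>0$ and, for infinitely many $n$, a $\gamma$-regular data set on which whp, for all data orders and all $0<\eta\le n^{-C}$,*
$$D_\psi(w_\infty,w_0)\ge n^{-\varepsilon}\,\frac n{m^{q/4}}\,D^*.$$

These results do not contradict the local theorem of [3]. They show that $p\gg n$ cannot replace its assumptions, and they identify the width that can.

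Two cases remain open. For $q<2$ and $1<\beta<4/q-1$, we only place the optimal exponent between $q/4$ and $1-\beta q/4$. For $q>2$, we do not treat the potential without its quadratic term.

### 3.3 Proof Technique: Encoding a Graph in the Data

Write $\chi(G)$ and $\alpha(G)$ for the chromatic and independence numbers of a graph. We use one result from complexity theory.

**Theorem (Feige and Kilian [7]).** *For every $\varepsilon>0$, it is NP-hard under randomized reductions to distinguish $N$-vertex graphs with $\chi(G)\le N^\varepsilon$ from those with $\alpha(G)\le N^\varepsilon$.*

We turn a graph into a data distribution. In the first case the labels are computed exactly by a small network. In the second they are almost uncorrelated with every plane wave.

**Lemma 5.** *Fix an integer $t\ge5$. Let $G$ be a graph on $N$ vertices, and put $n=N^t$ and $d=(t+1)N^2+tN$. There is an efficiently samplable distribution of $(x,y)\in\mathbb R^d\times\{\pm1\}$ with the following properties.*

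1. *Whp, $n$ independent samples are $\frac1{2t}$-regular.*
2. *If $\chi(G)\le N^{1/t}$, then on the support*
$$y=\sum_{s=1}^Kc_s\max(\theta_s^Tx,0),$$
*where $K\le CN^2$, $|c_s|\le2$, $\|\theta_s\|\le N^6$ and $|\theta_s^Tx|\ge1$.*
3. *If $\alpha(G)\le N^{1/t}$, then $|\mathbb E[y\,e^{\mathrm i\omega^Tx}]|\le n^{-1/2}$ for every $\omega\in\mathbb R^d$.*

For large $t$, fixed powers of $N$ are small powers of $n$. Part 2 then makes the second way of Section 2.3 available. Part 3 rules it out, even for networks whose neurons cancel one another.

## 4 Related Work

The exact description of the limit of SMD on linear models is due to Gunasekar et al. [9] and Azizan and Hassibi [2]. For nonlinear models, the results closest to Theorem 1 are [3] and those of Oymak and Soltanolkotabi [15, 16]. In [15], the distance travelled by (S)GD is compared with the distance to the nearest global minimum, with a factor depending on the conditioning of the Jacobian. The application to smooth shallow networks in [16] requires $p\gtrsim n^2$. Song et al. [18] prove convergence at subquadratic width. Theorem 1 bounds the ratio for every $\beta>1$ and for non-Euclidean mirrors, including widths at which the Jacobian may change substantially between $w_0$ and $w^*$.

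Liang and Montúfar [13] describe mirror flow as the width tends to infinity with the data fixed. Jacobs and Montúfar [11] study its max-margin bias. Neumayer, Chizat and Unser [14] show that penalizing the distance to initialization interpolates between the kernel and rich regimes, which correspond to the two ways of Section 2.3. Town et al. [19] obtain a constant-factor norm guarantee on orthogonal data with vanishing initialization. These results do not limit what other efficient algorithms can achieve.

Classical hardness results for training [4, 8] concern narrow networks, where fitting the data is itself hard. The closest hardness result we know of is by Wang and Pilanci [20]. They show that the weight-decay objective of a two-layer ReLU network is NP-hard to approximate within a constant slightly above one. Hardness of learning with arbitrary hypotheses is known under cryptographic assumptions [6]. To our knowledge, Theorem 2 is the first polynomial-factor NP-hardness result for the closest global minimum of an overparameterized network, and the first whose exponent is matched by SGD.

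Several ideas in the proofs are borrowed. Reductions from colouring to learning go back to Pitt and Valiant [17], and Alekhnovich et al. [1] amplified them using products and [7]. Bounding a weighted sum through the correlations of its terms is the discriminator method [10]. Lemma 8 uses the small-ball method [12]. The convergence proof combines a path-length argument as in [15] with the Bregman monotonicity argument of [3].

## References

[1] M. Alekhnovich, M. Braverman, V. Feldman, A. Klivans, T. Pitassi. The complexity of properly learning simple concept classes. *JCSS*, 2008.

[2] N. Azizan, B. Hassibi. Stochastic gradient/mirror descent: minimax optimality and implicit regularization. *ICLR*, 2019.

[3] N. Azizan, S. Lale, B. Hassibi. Stochastic mirror descent on overparameterized nonlinear models: convergence, implicit regularization, and generalization. arXiv:1906.03830.

[4] A. Blum, R. Rivest. Training a 3-node neural network is NP-complete. *Neural Networks*, 1992.

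[5] L. Chizat, E. Oyallon, F. Bach. On lazy training in differentiable programming. *NeurIPS*, 2019.

[6] A. Daniely, G. Vardi. From local pseudorandom generators to hardness of learning. *COLT*, 2021.

[7] U. Feige, J. Kilian. Zero knowledge and the chromatic number. *JCSS*, 1998.

[8] S. Goel, A. Klivans, P. Manurangsi, D. Reichman. Tight hardness results for training depth-2 ReLU networks. *ITCS*, 2021.

[9] S. Gunasekar, J. Lee, D. Soudry, N. Srebro. Characterizing implicit bias in terms of optimization geometry. *ICML*, 2018.

[10] A. Hajnal, W. Maass, P. Pudlák, M. Szegedy, G. Turán. Threshold circuits of bounded depth. *JCSS*, 1993.

[11] T. Jacobs, G. Montúfar. Implicit bias of mirror flow in homogeneous neural networks: sparse and dense feature learning. arXiv:2605.19458.

[12] V. Koltchinskii, S. Mendelson. Bounding the smallest singular value of a random matrix without concentration. *IMRN*, 2015.

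[13] S. Liang, G. Montúfar. Implicit bias of mirror flow for shallow neural networks in univariate regression. arXiv:2410.03988.

[14] S. Neumayer, L. Chizat, M. Unser. On the effect of initialization: the scaling path of 2-layer neural networks. arXiv:2303.17805.

[15] S. Oymak, M. Soltanolkotabi. Overparameterized nonlinear learning: gradient descent takes the shortest path? *ICML*, 2019.

[16] S. Oymak, M. Soltanolkotabi. Towards moderate overparameterization: global convergence guarantees for training shallow neural networks. arXiv:1902.04674.

[17] L. Pitt, L. Valiant. Computational limitations on learning from examples. *JACM*, 1988.

[18] C. Song, A. Ramezani-Kebrya, T. Pethick, A. Eftekhari, V. Cevher. Subquadratic overparameterization for shallow neural networks. arXiv:2111.01875.

[19] J. Town, E. Boursier, B. Lewis, M. Englert, R. Lazić. Mildly overparameterized ReLU networks on orthogonal data: incremental learning and implicit bias. arXiv:2605.27097.

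[20] Y. Wang, M. Pilanci. Polynomial-time solutions for ReLU network training: a complexity classification via Max-Cut and zonotopes. arXiv preprint, 2023.

---

# Supplementary Material

## A Proofs of the Theoretical Results

Write $\delta_j(w)=\|(a_j,u_j)-(a_j^0,u_j^0)\|$ for the displacement of neuron $j$, and put $\Lambda=(\log n)^{2-\bar q}\le\log n$. Whp every coordinate of $w_0$ is at most $\log n$ in absolute value. We work on this event throughout.

### A.1 The Divergence and the Linearization Error

Let $\Phi(s)=\int_0^s\sqrt{\varphi''}$, a homeomorphism of $\mathbb R$. Applying it coordinatewise defines the complete metric $\operatorname{dist}(w,w')=\|\Phi(w)-\Phi(w')\|$.

**Lemma 6.** *Let $\mu=0$ for $q\le2$ and $\mu=1$ for $q>2$. For real $a\ne b$,*
$$D_\varphi(a,b)\asymp(\mu+|a|+|b|)^{q-2}(a-b)^2\asymp(\Phi(a)-\Phi(b))^2.\tag{2}$$
*Hence $D_\psi(w,w')\asymp\operatorname{dist}(w,w')^2$. Moreover, if $D=D_\psi(w,w_0)$, then*
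$$\|w-w_0\|^2\le C\big(\Lambda D+D^{2/\bar q}\big),\qquad\sum_j\min\{1,\delta_j(w)^2\}\le C\Lambda D.\tag{3}$$

*Proof.* With $s_\tau=b+\tau(a-b)$,
$$D_\varphi(a,b)=(a-b)^2\int_0^1(1-\tau)\varphi''(s_\tau)\,d\tau,\qquad\Phi(a)-\Phi(b)=(a-b)\int_0^1\sqrt{\varphi''(s_\tau)}\,d\tau.$$
For (2), it suffices to show that $\int_0^1|s_\tau|^\zeta d\tau\asymp(|a|+|b|)^\zeta$ for fixed $\zeta>-1$, with or without the weight $1-\tau$. By homogeneity take $|a|+|b|=1$. If $|a-b|\le1/4$, then $|s_\tau|\asymp1$. Otherwise the integral is comparable to that of $|s|^\zeta$ over a subinterval of $[-1,1]$ of length at least $1/4$, which is of order one. For the weighted lower bound, restrict to $\tau\le1/2$.

Now let $|b|\le\log n$ and $h=|a-b|$. For $q\le2$, (2) gives $h^2\le C\Lambda D_\varphi(a,b)$ if $h\le\log n$, and $h^q\le CD_\varphi(a,b)$ otherwise. For $q>2$ it gives $h^2\le CD_\varphi(a,b)$. Since $2/\bar q\ge1$, summing proves the first bound in (3), and the same bound for any subset of the coordinates.

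Let $D_j$ be the contribution of neuron $j$ to $D$. If $D_j\le1$, this bound gives $\delta_j^2\le C\Lambda D_j$. If $D_j>1$, then $\min\{1,\delta_j^2\}\le D_j$. Summing proves the second bound. ∎

**Lemma 7.** *For all $w,w'$,*
$$\|F(w')-F(w)-J(w)(w'-w)\|\le C\sqrt{n/m}\,\big(\|w-w_0\|^2+\|w'-w_0\|^2\big).$$

*Proof.* Fix a sample $x$ and a neuron $j$, and put $z=u_j^Tx$, $z'=u_j'^Tx$ and $h=\|u_j'-u_j\|$. The neuron contributes $m^{-1/2}$ times
$$(a_j'-a_j)\big(\sigma(z')-\sigma(z)\big)+a_j\big[\sigma(z')-\sigma(z)-\sigma'(z)(z'-z)\big].$$
Both $\sigma'$ and $\sigma''$ take values in $[0,1]$, so the bracket is at most $\min(h,h^2)$ in absolute value. Since $|a_j|\le1+|a_j-a_j^0|$, the expression is bounded by
$$|a_j'-a_j|h+h^2+|a_j-a_j^0|h\le C\big(\delta_j(w)^2+\delta_j(w')^2\big).$$
Sum over $j$ and take the norm over the $n$ samples. ∎

### A.2 Conditioning near the Initialization

For $v\in\mathbb R^n$ define
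$$g_v(u)=\sum_{i=1}^nv_i\,\sigma(u^Tx_i),$$
and let $\rho=n^{-(\beta-1)/4}$. The coordinate of $J(w)^Tv$ corresponding to $a_j$ is $g_v(u_j)/\sqrt m$.

**Lemma 8.** *Whp, for every $v\in\mathbb R^n$ there are at least $cm$ indices $j$ such that $|g_v(u)|\ge c\|v\|$ whenever $\|u-u_j^0\|\le\rho$. The probability bound is uniform over $\gamma$-regular inputs.*

*Proof.* Fix a unit vector $v$ and let $u\sim N(0,I_d)$. Let $\hat\sigma_k$ be the coefficients of $\sigma$ in the orthonormal Hermite basis. Infinitely many are nonzero, because $\sigma$ is not a polynomial. With $(k)_r=k(k-1)\cdots(k-r+1)$, we have $\sum_k(k)_r\hat\sigma_k^2<\infty$ for every $r$, because all derivatives of $\sigma$ of positive order are bounded.

Put $A_k=\|\sum_iv_ix_i^{\otimes k}\|^2$. The Hermite expansion gives
$$\mathbb E\|\nabla^rg_v(u)\|_F^2=\sum_k(k)_r\,\hat\sigma_k^2A_k\qquad(r\ge0).$$
For $k\ge k_0=\lceil2/\gamma\rceil$, regularity gives $|A_k-1|\le n^{-2}\|v\|_1^2\le1/n$. Splitting the sums at $k_0$, we obtain
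$$V:=\mathbb E\,g_v^2\ge c,\qquad\mathbb E\|\nabla^rg_v\|_F^2\le k_0^rV+2\sum_k(k)_r\hat\sigma_k^2\le C_rV.$$

Let $Z=g_v(u)^2/V$. The Gaussian logarithmic Sobolev inequality states that $\mathbb E[g^2\log(g^2/\mathbb Eg^2)]\le2\mathbb E\|\nabla g\|^2$. It gives $\mathbb E[Z\log Z]\le C$. Since $Z\log Z\ge-1$, there is a constant $B$ with $\mathbb E[Z\mathbf 1_{Z>B}]\le1/4$. From $\mathbb EZ=1$ we then get
$$\mathbb P\big(|g_v(u)|>\sqrt V/2\big)\ge\frac1{2B}.$$

Choose a constant integer $R$ with $\rho^R\le1/n$. By Taylor's theorem,
$$\sup_{\|h\|\le\rho}|g_v(u+h)-g_v(u)|\le\sum_{1\le r<R}\rho^r\|\nabla^rg_v(u)\|_F+C\sqrt n\,\rho^R.$$
The right side has expectation $o(\sqrt V)$. So with probability at least $1/(3B)$, we have $|g_v|\ge\sqrt V/4$ on the whole ball of radius $\rho$ about $u$. By a Chernoff bound, this holds for at least $cm$ of the $m/2$ independent neurons, except with probability $e^{-cm}$.

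Take a union bound over an $n^{-2}$-net of the unit sphere, of size at most $(3n^2)^n=e^{o(m)}$. On the balls in question $\|u\|\le\sqrt n\log n+1$. Replacing $v$ by its nearest net point therefore changes $g_v(u)$ by at most $n^{-2}\sqrt n(1+\|u\|)=o(1)$. ∎

### A.3 Convergence to the Interpolating Set

*Proof of Theorem 1, part 1.* Work on the event of Lemma 8. Let $P$ denote a bound of the form $n^{O(1)}$, independent of $\eta$, which may change from line to line. The exponent in the condition $\eta\le n^{-C}$ is chosen last, so every $P\eta$ below is smaller than any required fixed negative power of $n$.

Let $\mathcal B=\{w:D_\psi(w,w_0)\le n\log n\}$. By (3), a cube $[-P,P]^p$ contains every $w'$ with $\|\nabla\psi(w')-\nabla\psi(w)\|\le1$ for some $w\in\mathcal B$. On this cube, $F$ and its first two derivatives are bounded by $P$, and $\varphi''\ge1/P$.

*One epoch.* Consider an epoch from $w\in\mathcal B$ to $w^+$. Write $z=\nabla\psi(w)$, $r=F(w)-y$ and $J=J(w)$, and define $z^+$ and $r^+$ likewise. If $r=0$, nothing moves, so assume $r\ne0$.

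As a function of the mirrored variable, each $\nabla L_i$ is $P$-Lipschitz on the unit ball about $z$, and has norm at most $P\|r\|$ at $z$. By induction over the $n$ steps, the mirrored iterates stay within $P\eta\|r\|\le1$ of $z$. Consequently
$$z^+-z=-\eta J^Tr+e,\qquad\|e\|\le P\eta^2\|r\|.\tag{4}$$

Write $w^+-w=H(z^+-z)$, where $H$ is the diagonal matrix of difference quotients of $(\varphi')^{-1}$. For a coordinate that does not move, set the entry to $1$. Then $0\preceq H\preceq PI$.

If $\delta_j(w)\le\rho$, both $a_j$ and $a_j^+$ lie within $1/2$ of $a_j^0=\pm1$, so the entry of $H$ for $a_j$ is at least $c$. By (3), at most $Cn\log^2n/\rho^2=o(m)$ neurons have $\delta_j(w)>\rho$. Lemma 8 with $v=r$ now gives
$$Q:=\|H^{1/2}J^Tr\|^2\ge c\|r\|^2.$$

By (4) and Taylor's theorem, $r^+=r-\eta JHJ^Tr+O(P\eta^2\|r\|)$. Hence
$$\|r^+\|^2\le\|r\|^2-2\eta Q+P\eta^2\|r\|^2\le\|r\|^2-\eta Q,$$
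and so $\|r\|-\|r^+\|\ge\eta Q/(2\|r\|)\ge c\eta\sqrt Q$.

By Cauchy–Schwarz, $(\Phi(a)-\Phi(b))^2\le(a-b)(\varphi'(a)-\varphi'(b))$. Therefore
$$\operatorname{dist}(w,w^+)\le\|H^{1/2}(z^+-z)\|\le2\eta\sqrt Q.$$
Combining these bounds,
$$\operatorname{dist}(w,w^+)+\eta\|r\|\le C\big(\|r\|-\|r^+\|\big).\tag{5}$$

*All epochs.* Let $r_k=F(w_k)-y$. If $w_0,\dots,w_k\in\mathcal B$, summing (5) gives $\operatorname{dist}(w_{k+1},w_0)\le C\|y\|\le C\sqrt n$. Thus $w_{k+1}\in\mathcal B$, and (5) holds for every epoch. It follows that $\|r_k\|\le(1-c\eta)^k\|y\|$, and that
$$D_\psi(w_k,w_0)\le Cn,\qquad\sum_{l\ge k}\operatorname{dist}(w_l,w_{l+1})\le C\|r_k\|,\qquad\sum_{k\ge0}\eta\|r_k\|\le C\|y\|.\tag{6}$$
So $w_k$ converges to a point $w_\infty\in\mathcal W$. The iterates within an epoch are at most $P\eta\|r_k\|$ from $w_k$, and have the same limit. ∎

In particular, $\mathcal W$ is nonempty. It is closed and $D_\psi(\cdot,w_0)$ is coercive, so $w^*$ exists. Also $0<D^*\le Cn$, since $F(w_0)=0\ne y$.

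### A.4 Closeness to the Regularized Solution

Put $E=\Lambda D^*+(D^*)^{2/\bar q}$ and $z_k=\nabla\psi(w_k)$. Since $D^*\le Cn$,
$$E\le Cn^{2/\bar q-1}D^*.\tag{7}$$
By (3), any $w$ with $D_\psi(w,w_0)=O(D^*)$ has $\|w-w_0\|^2=O(E)$.

*Proof of Theorem 1, part 2.* The idea is that SMD approaches $w^*$ while the residual exceeds the linearization error. After that, the rest of its path is short.

Suppose $D_\psi(w^*,w_k)\le D^*$, as holds for $k=0$. Lemma 6 and the triangle inequality give $\operatorname{dist}(w_k,w_0)\le C\sqrt{D^*}$. Lemma 7 then gives
$$\|J(w_k)(w^*-w_k)+r_k\|\le C\sqrt{n/m}\,E.$$
Also $D_\psi(w_k,w_{k+1})\le(z_{k+1}-z_k)^T(w_{k+1}-w_k)\le P\eta^2\|r_k\|^2$. Substituting these bounds and (4) into (1),
$$D_\psi(w^*,w_{k+1})-D_\psi(w^*,w_k)\le-\frac\eta2\|r_k\|^2+\eta\|r_k\|\Big(C\sqrt{n/m}\,E+P\eta\sqrt E\Big).$$
By (7), $P\eta\sqrt E\le\sqrt{D^*}$. The right side is therefore nonpositive whenever
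$$\|r_k\|\ge\tau:=2C\sqrt{n/m}\,E+2\sqrt{D^*}.$$

Let $k_1$ be the first index with $\|r_{k_1}\|<\tau$. By induction, $\operatorname{dist}(w_k,w_0)\le C\sqrt{D^*}$ for all $k\le k_1$. By (6), the remaining path has length at most $C\tau$. Together with the first bound in (6), this gives, for all $k\le\infty$,
$$D_\psi(w_k,w_0)\le C\min\Big\{n,\ D^*+\frac nmE^2\Big\}.$$

If $D^*\ge m^{\bar q/4}$, the first term of the minimum proves the claim. Otherwise
$$\frac{nE^2}{mD^*}\le\frac{2n}m\Big(\Lambda^2m^{\bar q/4}+m^{1-\bar q/4}\Big)\le\frac{Cn}{m^{\bar q/4}},$$
because $\Lambda^2\le Cm^{1-\bar q/2}$. The second term then proves the claim. ∎

*Proof of Theorem 1, part 3.* For $\beta>4/\bar q$, part 2 gives $\|w_k-w_0\|^2\le CE$ for all $k\le\infty$. Both $w^*$ and $w_\infty$ interpolate, so two applications of Lemma 7 give
$$\|J(w_k)(w^*-w_\infty)\|\le C\sqrt{n/m}\,E.$$
By (1), (4) and (6),
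$$\begin{aligned}\big(D_\psi(w_\infty,w_0)-D^*\big)+D_\psi(w^*,w_\infty)&=\sum_{k\ge0}(z_k-z_{k+1})^T(w^*-w_\infty)\\&\le C\|y\|\Big(\sqrt{n/m}\,E+P\eta\sqrt E\Big).\end{aligned}$$
Use $\|y\|\le\sqrt n$ in the first term, and $\|y\|=\|F(w^*)-F(w_0)\|\le P\sqrt E$ in the second. The total is at most $CnE/\sqrt m$, and (7) finishes the proof. ∎

### A.5 From Graphs to Data

From now on $n=N^t$ and $\gamma=1/(2t)$, so constants may depend on $t$.

*Proof of Lemma 5.* A *basic example* is drawn as follows.

- Choose a vertex $\nu$ uniformly at random.
- Give every vertex $\nu'$ a block $b_{\nu'}\in\{\pm1\}^N$. The blocks of $\nu$ and its neighbours are independent and uniform. All other blocks equal $(1,\dots,1)$.
- The features are all the blocks, together with the standard basis vector $e_\nu\in\mathbb R^N$. The label is the product of the entries of $b_\nu$.

Draw $t$ independent basic examples. Let $\tilde x$ be the concatenation of their features, and let $y$ be the product of their labels. Then $\|\tilde x\|^2=t(N^2+1)$. With an independent uniform $\xi\in\{\pm1\}^{N^2}$, set
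$$x=\big(N^{-3}\tilde x,\ \lambda\xi/N\big),\qquad\lambda=\sqrt{1-t(N^2+1)N^{-6}}.$$

*Part 1.* We have $\|x\|=1$ and $d\le n$. For two independent samples,
$$|x^Tx'|\le CN^{-4}+|\xi^T\xi'|/N^2.$$
By Hoeffding's inequality this exceeds $N^{-1/2}=n^{-\gamma}$ with probability at most $2e^{-N/8}$. Take a union bound over pairs.

*Part 2.* Fix a proper colouring with at most $N^{1/t}$ colours. Let $\nu_1,\dots,\nu_t$ be the chosen vertices. For a tuple $S=(S_1,\dots,S_t)$ of colour classes, define
$$\ell_S=\sum_{l=1}^t\Big(\#\{\text{entries equal to }-1\text{ in the blocks of }S_l\text{ in example }l\}+(tN+1)\mathbf 1[\nu_l\notin S_l]\Big).$$
This is an integer-valued affine function of $\tilde x$. The coordinates of $e_{\nu_1}$ sum to one, so it can be written as a linear function, with coefficients $O(N^2)$.

Exactly one tuple has $\nu_l\in S_l$ for all $l$. For that tuple, no other vertex of $S_l$ is adjacent to $\nu_l$, so only the block of $\nu_l$ contributes. Thus $0\le\ell_S\le tN$ and $(-1)^{\ell_S}=y$. Every other tuple has $\ell_S\ge tN+1$. Hence
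$$y=\sum_Sh(\ell_S),\qquad h(k)=(-1)^k\,\mathbf 1[k\le tN].$$

On the nonnegative integers, $h$ is a combination of the steps $\mathbf 1[k\ge i]$ for $0\le i\le tN+1$, with coefficients of absolute value at most $2$. For integers $k$,
$$\mathbf 1[k\ge i]=\max(3k-3i+2,0)-\max(3k-3i+1,0),$$
and both arguments are nonzero integers.

There are at most $N$ tuples, so we obtain $K\le CN^2$ ReLU units. Each weight vector, acting on $\tilde x$, has $O(N^2)$ entries of size $O(1)$ and $O(N)$ entries of size $O(N^2)$. Its norm is therefore at most $N^3$. Rescaling to act on $x$ gives $\|\theta_s\|\le N^6$.

*Part 3.* Consider one basic example, with arbitrary frequencies on its features. Let $\omega_{\nu,k}$ be the frequency on entry $k$ of block $\nu$, and put
$$\mathsf s_\nu=\prod_{k=1}^N|\sin\omega_{\nu,k}|,\qquad\mathsf c_\nu=\prod_{k=1}^N|\cos\omega_{\nu,k}|.$$
Then $\mathsf s_\nu\mathsf c_\nu\le2^{-N}$. Given the chosen vertex $\nu$, the deterministic features contribute only a phase. The conditional expectation of the label times the plane wave therefore has modulus
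$$M_\nu=\mathsf s_\nu\prod_{\nu'\sim\nu}\mathsf c_{\nu'}.\tag{8}$$

For adjacent vertices, $M_\nu M_{\nu'}\le\mathsf s_\nu\mathsf c_{\nu'}\mathsf s_{\nu'}\mathsf c_\nu\le4^{-N}$. So the vertices with $M_\nu>2^{-N}$ form an independent set, and
$$\frac1N\sum_\nu M_\nu\le\frac{\alpha(G)}N+2^{-N}\le N^{-1/2}.$$
The expectation $\mathbb E[ye^{\mathrm i\omega^Tx}]$ factors over the $t$ basic examples and $\xi$. Its modulus is thus at most $N^{-t/2}=n^{-1/2}$. ∎

### A.6 The Gap in Divergence

Draw $n$ samples from this distribution, and draw $w_0$ independently. Probabilities now refer to both. Whp the data are regular, Lemma 8 applies, and $\|u_j^0\|\le2\sqrt d\le CN$ for every $j$.

**Lemma 9.** *If $\chi(G)\le N^{1/t}$, then whp $D^*\le N^{5+7q}\,m^{\bar q/4}$.*

*Proof.* Set $(M,B)=(1,m^{1/4})$ if $q\le2$, and $(M,B)=(\lceil\sqrt m\rceil,N)$ if $q>2$. Since $t\ge5$, in both cases $B\ge N$ and $KM=o(m)$.

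Assign $M$ twin pairs to each unit $s$ of Lemma 5. In each such pair, set one output weight to zero, and set the other neuron to
$$a=\frac{c_s\sqrt m}{MB},\qquad u=B\theta_s.$$
This changes at most $CN^4M$ coordinates, whose old and new values are at most $N^6B$ in absolute value. By (2), the divergence is at most
$$CN^4M(N^6B)^q\le CN^{4+7q}m^{\bar q/4}.$$

The untouched pairs cancel, so the network now computes $\sum_sc_s\sigma(B\theta_s^Tx)/B$. We have $|\sigma(z)-\max(z,0)|\le e^{-|z|}$ and $|\theta_s^Tx_i|\ge1$. The residual therefore has norm at most $2K\sqrt n\,e^{-N}=o(1)$.

By Lemma 8, the matrix $\big(\sigma(x_i^Tu_j^0)/\sqrt m\big)_{i,j}$, restricted to untouched neurons, has $n$ singular values of size at least $c$. A change of norm $o(1)$ in their output weights thus removes the residual exactly. Those weights start at $\pm1$, so by (2) the added divergence is $o(1)$. ∎

For the lower bounds, we control the correlation $g_y(u)=\sum_iy_i\sigma(u^Tx_i)$ between the labels and a single neuron.

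**Lemma 10.** *Whp $|g_y(0)|\le N\sqrt n$, and $\|\nabla g_y(u)\|\le N^3\sqrt n$ in each of the following cases:*

1. *for all $\|u\|\le n^2$, if $\alpha(G)\le N^{1/t}$;*
2. *for all $\|u\|\le N^{3/2}$, whatever the graph.*

*Proof.* The labels are independent uniform signs, which gives the bound on $g_y(0)$.

Let $(x,y)$ be one sample. Its $k$th coordinate $x[k]$ lies in a fixed two-point set $\{p_0,p_1\}\subset[-1,1]$, so
$$x[k]=\frac{p_0+p_1}2+\frac{p_0-p_1}2\exp\Big(\mathrm i\pi\,\frac{x[k]-p_0}{p_1-p_0}\Big).$$
The moduli of the two coefficients sum to at most one. Therefore
$$\big|\mathbb E[y\,x[k]\,e^{\mathrm i\omega^Tx}]\big|\le\max\Big\{\big|\mathbb E[ye^{\mathrm i\omega^Tx}]\big|,\ \big|\mathbb E[ye^{\mathrm i\omega'^Tx}]\big|\Big\},\tag{9}$$
where $\omega'$ differs from $\omega$ only in coordinate $k$. We combine this with the classical integral
$$\sigma'(z)=\frac12+\frac12\tanh\frac z2=\frac12+\int_0^\infty\frac{\sin(sz)}{\sinh(\pi s)}\,ds.$$

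In case 1, Lemma 5 bounds (9) by $n^{-1/2}$. Using also $|\sin(su^Tx)|\le sn^2$, we get
$$\big|\mathbb E[y\,x[k]\,\sigma'(u^Tx)]\big|\le\frac{n^{-1/2}}2+\int_0^\infty\frac{\min\{n^{-1/2},sn^2\}}{\sinh(\pi s)}\,ds\le\frac{C\log n}{\sqrt n}.$$

In case 2, take $\omega=su$ with $0\le s\le N$. Because of the factor $N^{-3}$ in $x$, every block entry receives a frequency of size at most $N^{-1/2}\le1/2$. Even after one frequency is changed, (8) gives $M_\nu\le\mathsf s_\nu\le2^{-(N-1)}$ for every $\nu$. So (9) is again at most $n^{-1/2}$. The range $s>N$ contributes $O(e^{-\pi N})$ to the integral, and the same final bound follows.

In both cases, then, $|\mathbb E\,\partial_kg_y(u)|\le C\sqrt n\log n$. The function $\partial_kg_y(u)$ is a sum of $n$ independent terms in $[-1,1]$, and is $n$-Lipschitz in $u$. Apply Hoeffding's inequality on a $1/n$-net of the ball of radius $n^2$, of size at most $(3n^3)^d$. Whp, for all $k$ and all $u$ in that ball,
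$$|\partial_kg_y(u)-\mathbb E\,\partial_kg_y(u)|\le C\sqrt{nd\log n}.$$
Hence $\|\nabla g_y(u)\|\le Cd\sqrt n\log n\le N^3\sqrt n$ on the stated balls. ∎

**Lemma 11.** *Let $T=\min\{n,(nm)^{\bar q/4}\}$. Whp, every $w$ with $\|F(w)-y\|\le\|y\|/2$ satisfies the following.*

1. *If $\alpha(G)\le N^{1/t}$, then $D_\psi(w,w_0)\ge N^{-9}T$.*
2. *For any graph, if $\max_j\delta_j(w)\le1$, then $D_\psi(w,w_0)\ge N^{-9}n$.*

*Proof.* Let $D=D_\psi(w,w_0)$. We may assume $D\le n$. Then (3) gives $\|u_j\|\le n^2$ for all $j$, and in case 2 we have $\|u_j\|\le N^{3/2}$. In either case Lemma 10 applies along the segments from $0$ to $u_j^0$ and from $u_j^0$ to $u_j$. It gives
$$|g_y(u_j^0)|\le CN^4\sqrt n,\qquad|g_y(u_j)-g_y(u_j^0)|\le N^3\sqrt n\,\delta_j.$$

Since $\|y\|^2=n$ and $F(w_0)=0$,
$$\begin{aligned}\frac n2\le y^TF(w)&=\frac1{\sqrt m}\sum_j\Big[(a_j-a_j^0)\,g_y(u_j^0)+a_j\big(g_y(u_j)-g_y(u_j^0)\big)\Big]\\&\le CN^4\sqrt{\frac nm}\,\sum_j(\delta_j+\delta_j^2).\end{aligned}$$

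By (3) and Cauchy–Schwarz, the neurons with $\delta_j\le1$ contribute at most $C\sqrt{m\Lambda D}$ to the last sum. The others contribute at most $2\|w-w_0\|^2\le C(\Lambda D+D^{2/\bar q})$. Using $D\le m$, we obtain
$$\sqrt n\le CN^4\log n\,\Big(\sqrt D+\frac{D^{2/\bar q}}{\sqrt m}\Big).$$
Thus $D\ge N^{-9}n$ or $D\ge N^{-5}(nm)^{\bar q/4}$, which proves case 1. In case 2 the second term is absent. ∎

### A.7 The Lower Bounds

*Proof of Theorem 2.* Choose an integer $t\ge\max\{5,(15+7q)/\varepsilon\}$ and let $\gamma=1/(2t)$. Suppose that a randomized polynomial-time algorithm has ratio $n^{\kappa-\varepsilon}$ on $\gamma$-regular data.

Given a graph $G$, draw the data of Lemma 5 and an initialization $w_0$, and run the algorithm. Accept if its output $w$ satisfies
$$\|F(w)-y\|\le\tfrac13\|y\|\qquad\text{and}\qquad D_\psi(w,w_0)\le\tfrac12N^{-9}T.$$
This takes time polynomial in $N$. The required bits of $w_0$ can be sampled with negligible error. Both tests have constant-factor slack, so polynomial precision suffices to evaluate them.

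If $\alpha(G)\le N^{1/t}$, Lemma 11 shows that we accept with probability $o(1)$.

If $\chi(G)\le N^{1/t}$, note that $n^\kappa m^{\bar q/4}\le2T$ and $n^\varepsilon\ge N^{15+7q}$. By Lemma 9, whp
$$n^{\kappa-\varepsilon}D^*\le2N^{-10}T,$$
so we accept with probability at least $2/3-o(1)$.

We have distinguished the two cases of the Feige–Kilian theorem with parameter $1/t$ in randomized polynomial time. Hence $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎

*Proof of Theorem 4.* Choose $t$ as above, and also with $t\ge4/(\beta-2)$, so that $n/\sqrt m\le N^{-2}$. Let $G$ have no edges. Then $\chi(G)=1$, and Lemma 9 applies.

We show by induction that $\delta_j(w_k)\le1$ for all $j$ and $k$. While this holds, the block of the Jacobian belonging to neuron $j$ has norm at most $CN\sqrt{n/m}$. By (4) and (6), the total displacement of that neuron in the mirrored variables, up to the end of the next epoch, is at most
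$$\sum_l\eta\|r_l\|\big(CN\sqrt{n/m}+P\eta\big)\le\frac{CNn}{\sqrt m}\le\frac CN.$$
Within distance one of the initial mirrored coordinates, $(\varphi')^{-1}$ is $C\log n$-Lipschitz. Hence $\delta_j(w_{k+1})\le C\log n/N\le1$, completing the induction.

Part 2 of Lemma 11 now gives $D_\psi(w_\infty,w_0)\ge N^{-9}n$. Dividing by the bound of Lemma 9,
$$\frac{D_\psi(w_\infty,w_0)}{D^*}\ge N^{-14-7q}\,\frac n{m^{q/4}}\ge n^{-\varepsilon}\,\frac n{m^{q/4}}.$$
This holds whp over the data and $w_0$ together. By averaging, it holds whp over $w_0$ for some fixed regular data set. ∎
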